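# Deficit-Corrected RW-LoRA: Faster Random-Walk Fine-Tuning via Local Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random-walk LoRA fine-tunes a model by passing one pair of low-rank factors from node to node. Its known guarantee after $T$ hops is $\widetilde O(\tau/\sqrt T)$, where $\tau$ is the mixing time, and it assumes bounded gradients and bounded factors. We improve this guarantee by changing only the stepsize. Each node multiplies its stepsize by a number in $[1/2,3/2]$ computed from its own visit history. With $K$ local steps per hop and bounded factors, the rate becomes $O(1/\sqrt{KT}+(\Gamma/T)^{2/3})$. Here $\Gamma$ is, up to a logarithm, the geometric mean of the mixing and hitting times. The leading term is therefore independent of the graph. We also remove both boundedness assumptions, at a polynomial cost for the second. Lower bounds for the stepsize-weighted gradient norm show that no stable stepsize schedule improves these exponents, and that $\Gamma$ is optimal on the ring and nearly optimal on the complete graph.

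## I. Introduction

Low-rank adaptation (LoRA) [2] specializes a pre-trained model by training two thin matrices and freezing everything else. These matrices are cheap to transmit, which makes LoRA attractive when the data are spread over a network. Gossip methods [3] keep a copy of the factors at every node. Chen et al. [1] proposed RW-LoRA, in which one copy follows a random walk and each visited node takes $K$ stochastic gradient steps.

The main theorem of [1] bounds the average squared factor gradient by $\widetilde O(\tau/\sqrt T)$ for $T\ge\tau^2$. For globally smooth vector problems, Markov-chain SGD achieves $\widetilde O(\sqrt{\tau/T})$ [4]. In both bounds the graph enters the leading term. The reason is that the walk visits some nodes too often and others too rarely, and this imbalance grows like the square root of the number of hops.

We let each node repair its own imbalance. A node knows how much stepsize it has spent, and a hop counter tells it how much it should have spent. It raises its stepsize when it is behind and lowers it when it is ahead. The imbalance then stays bounded in mean square. The walk and the number of gradient evaluations are unchanged, and no additional matrix is stored or sent.

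This paper makes three contributions.

(i) We prove the rate $O(1/\sqrt{KT}+(\Gamma/T)^{2/3})$ for every irreducible walk, with non-i.i.d. data and without a bounded-gradient assumption (Theorem 1).

(ii) We remove the bounded-factor assumption. Gradient norm $\varepsilon$ is then reached in $O(K^{-1}\varepsilon^{-8}+\Gamma\varepsilon^{-6})$ hops, outside an event of any prescribed probability (Corollary 1).

(iii) We prove lower bounds with the same exponents for all stable stepsize schedules, including those that see the future of the walk. We also show that the original algorithm cannot attain the new rate (Theorem 2).

## II. System Model

There are $N\ge2$ nodes, forming the vertex set $\mathcal V$ of a communication graph.

**Definition 1 (Random walk and its time scales).** The token follows an irreducible Markov chain $(v_t)_{t\ge0}$ on $\mathcal V$, with transition matrix $P$, stationary distribution $\pi$ and arbitrary initial node. Let $T_v=\min\{t\ge0:v_t=v\}$. We fix numbers $1\le\tau\le H$ such that
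$$
H\ge\max_{u,v}\mathbb E_uT_v,\qquad 
\tau\ge\max_u\sum_v\pi_v\,|\mathbb E_uT_v-\mathbb E_\pi T_v| .
$$

The chain need not be reversible or aperiodic. If it is aperiodic, then $\pi_v(\mathbb E_\pi T_v-\mathbb E_uT_v)=\sum_{t\ge0}(P^t_{uv}-\pi_v)$ [19, Ch. 2]. One can therefore take $\tau\le4\tau_{\rm mix}(1/4)$, which is at most four times the mixing parameter of [1].

Node $v$ has the objective $f_v(W)=\mathbb E_{\xi\sim\mathcal D_v}F_v(W;\xi)$, and the global objective is $f=\sum_v\pi_vf_v$. The distributions $\mathcal D_v$ may differ. Given the walk, every local step uses a fresh independent sample.

Matrix norms are Frobenius norms. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## III. Preliminaries

### A. Low-Rank Adaptation

For frozen weights $W_0\in\mathbb R^{d_1\times d_2}$, the trainable variable is $X=(A,B)$, with $A\in\mathbb R^{r\times d_2}$ and $B\in\mathbb R^{d_1\times r}$. Write
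$$
W(X)=W_0+BA,\qquad \|X\|^2=\|A\|^2+\|B\|^2,\qquad \Phi_v=f_v\circ W,\qquad \Phi=f\circ W.
$$
With $J_XG=(B^\top G,\,GA^\top)$, the chain rule gives
$$
\nabla\Phi_v(X)=J_X\nabla f_v(W(X)),\qquad \|J_XG\|\le\|X\|\,\|G\|. \tag{1}
$$
The quantity $\|\nabla\Phi\|^2=\|\nabla_Af\|^2+\|\nabla_Bf\|^2$ is the stationarity measure of [1].

### B. Convergence of LoRA

The function $\Phi$ is not globally smooth, so [1] and [3] assume that the factors stay bounded. Mu and Klabjan [8] removed this assumption for centralized gradient descent. Wang, Liu and Lui [9] improved their complexity to $O(\varepsilon^{-4})$ and obtained $O(\varepsilon^{-8})$ for a normalized momentum method with independent samples. They also showed that plain LoRA-SGD can have infinite expected gradient norm. High-probability guarantees for LoRA trained by SGD are studied in [10]. As in [9], we control the factors through the length of the trajectory.

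### C. Token-based Random-Walk Learning

Rates of order $\sqrt{\tau/T}$ for smooth non-convex problems appear in [4]–[6]. Even [4] also observed that local sampling noise need not be multiplied by $\tau$. With exact local gradients, MC-SAG [4] and RMISO [7] attain $1/T$, with hitting-time constants, by storing a gradient or a surrogate for every node. We do not improve those two results. Our setting has stochastic gradients and only scalar memory.

Several ideas used here have precedents. Orderings with small accumulated gradient error give the rate $T^{-2/3}$ when the order can be chosen [11], [12]. Analyzing SGD over windows of length inversely proportional to the stepsize follows [13]. Self-repellent walks [14] use visit counts to alter the transitions and reduce the asymptotic variance. Federated methods [15], [16] reweight clients according to their past participation. Our contribution is a local, bounded reweighting that keeps the accumulated error bounded along a prescribed Markov chain.

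## IV. The Deficit-Corrected RW-LoRA Algorithm

Time is divided into *epochs* of $m$ hops. Each epoch is divided into *blocks* of $b$ hops, the last of which may be incomplete. Node $v$ stores the time of its last visit, its multiplier $a_v$, and the sum $c_v$ of the multipliers it has used in the current epoch.

**Algorithm 1: Deficit-Corrected RW-LoRA**

**Require:** $P$, $\pi$, stepsize $\eta$, integers $K,b,m,T$, initial factors $X^{(0)}$.

For $t=0,\dots,T-1$, at node $v=v_t$:

1. Set $j=\lfloor (t\bmod m)/b\rfloor$.
2. On the first visit to $v$ in this epoch, set $c_v=0$.
3. On the first visit to $v$ in this block, set $a_v=\operatorname{clip}_{[1/2,\,3/2]}\big(1+j-\frac{c_v}{b\pi_v}\big)$.
4. Starting from $X^{(t)}$, take $K$ steps of (2) with $h_i=\eta a_v$. Call the result $X^{(t+1)}$.
5. Add $a_v$ to $c_v$. Send $X^{(t+1)}$ and the counter $t+1$ to $v_{t+1}\sim P_{v,\cdot}$.

We number all local iterates consecutively, so that $X^{(t)}=x_{tK}$. If $u_i$ is the node performing step $i$, then
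$$
x_{i+1}=x_i-h_i\,J_{x_i}\nabla F_{u_i}(W(x_i);\xi_i). \tag{2}
$$
This is the simultaneous update of $A$ and $B$ used in [1]. For $b=\infty$ all multipliers equal one, and we recover the *original algorithm* of [1]. For the *corrected algorithm* we take
$$
b=\lceil72H\ln(8H/\tau)\rceil,\qquad \Gamma=\sqrt{\tau b}. \tag{3}
$$
Note that $\Gamma\le CH$. We condition on $X^{(0)}$ throughout, so any initialization is allowed, including Gaussian $A^{(0)}$ with $B^{(0)}=0$.

## V. Theoretical Results

We bound the average over hops, as in [1], and also the stepsize-weighted average:
$$
\mathcal G=\frac1T\sum_{t<T}\|\nabla\Phi(X^{(t)})\|^2,\qquad
\overline{\mathcal G}=\frac{\sum_ih_i\big(\|\nabla\Phi(x_i)\|^2+\|\nabla\Phi(x_{i+1})\|^2\big)}{2\sum_ih_i}.
$$
The assumptions are given at the end of this section. They involve a smoothness constant $L$, an initial gap $\Delta$, a local noise level $\sigma$ and a heterogeneity level $\zeta$. For $R>0$, let $\mathcal A_R$ be the event that all local iterates of the first $T$ hops have norm at most $R$, and put
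$$
\Lambda=60\big(LR^2+\zeta+\sqrt{L\Delta}\big).
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $R\ge\|X^{(0)}\|$. Take any $T,K\ge1$, any $\eta>0$ with $\gamma:=\eta K\le1/(32\Lambda)$, and $m=\lfloor1/(32\gamma\Lambda)\rfloor$. Define*
$$
\mathcal U=\frac{\Delta}{\gamma T}+\frac{\gamma\Lambda R^2\sigma^2}{K}
+R^2\zeta^2\min\{\gamma\Lambda\tau,\ (\gamma\Lambda\Gamma)^2\}.
$$
*The corrected algorithm satisfies*
$$
\mathbb E\big[\mathbf 1_{\mathcal A_R}(\mathcal G+\overline{\mathcal G})\big]\le C\,\mathcal U. \tag{4}
$$
*If $R\ge2\|X^{(0)}\|$, it also satisfies*
$$
\Pr(\mathcal A_R^c)\le C(\gamma T+1/\Lambda)^2\,\mathcal U/R^2. \tag{5}
$$
*For a suitable choice of $\eta$,*
$$
\mathcal U\le C\left[R\sigma\sqrt{\frac{\Lambda\Delta}{KT}}
+\min\left\{\Big(\frac{R\zeta\,\Gamma\Lambda\Delta}{T}\Big)^{2/3},\ R\zeta\sqrt{\frac{\tau\Lambda\Delta}{T}}\right\}
+\frac{\Lambda\Delta}{T}\right]. \tag{6}
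$$
*All three statements hold for the original algorithm with $\Gamma=\infty$.*

First, suppose that the factors are bounded along the run, as in [1]. Then $\mathcal A_R$ has probability one for a fixed $R$, and the indicator in (4) disappears. The bound (6) is $O(\sqrt{\tau/T})$ at every horizon, with no condition $T\ge\tau^2$. Thus the bilinear parametrization does not force the linear dependence on $\tau$ attributed to it in [1].

Second, the first term of (6) involves neither the graph nor the heterogeneity. It has the order of the minimax rate for centralized smooth optimization with $KT$ stochastic gradients [17]. With $K\ge T^{1/3}$ local steps, the whole bound decays as $T^{-2/3}$ in the number of transmissions.

Third, (5) allows us to prove that the factors stay bounded instead of assuming it.

**Corollary 1.** *Let Assumptions 1–3 hold and fix $\delta\in(0,1)$. For all sufficiently small $\varepsilon$, there are $R=O_\delta(\Delta/\varepsilon)$, a stepsize, and*
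$$
T=O_\delta\!\left(\frac{L\Delta^5\sigma^2}{K\varepsilon^8}+\frac{\Gamma\zeta L\Delta^4}{\varepsilon^6}+\frac{L\Delta^3}{\varepsilon^4}\right) \tag{7}
$$
*for which the corrected algorithm has $\Pr(\mathcal A_R)\ge1-\delta$ and $\mathbb E[\mathbf 1_{\mathcal A_R}(\mathcal G+\overline{\mathcal G})]\le\varepsilon^2$. The same holds for the original algorithm with the middle term replaced by $\tau\zeta^2L\Delta^5/\varepsilon^8$.*

The corrected walk therefore matches the centralized $\varepsilon^{-8}$ complexity of [9] with a graph-free leading constant. The counterexample in [9] shows that some exceptional event must be excluded. Theorem 1 and Corollary 1 are proved in Appendix A, independently of the proof in [1].

We next ask whether another stepsize rule could do better.

**Definition 2 (Stable schedule).** A stable schedule runs (2) along the walk for $T$ hops, using at most $KT$ steps in total, distributed arbitrarily among the hops. Its stepsizes satisfy $0\le h_i\le1/(L\|x_i\|^2)$ and $\sum_ih_i>0$. They may depend on the instance and on the entire walk, but not on the samples $\xi_i$.

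On $\mathcal A_R$, both algorithms in Theorem 1 obey this stepsize restriction. Call $P$ *transitive* if it is reversible and its symmetries act transitively on $\mathcal V$. In that case let $\beta$ be its second largest eigenvalue, and set $t_{\rm rel}=1/(1-\beta)$ and $\Gamma_-=\max\{\sqrt N,t_{\rm rel}\}$. For other chains set $\Gamma_-=\sqrt N$.

**Theorem 2.** *Let $\pi$ be uniform and $L,\Delta,\sigma,\zeta>0$. In each case below there is a rank-one instance satisfying Assumptions 1–3 with the stated property.*

*(a) Suppose $\max\{\sigma,\zeta,\sqrt{L\Delta}\}\le LR^2$. For all sufficiently large $T$, every stable schedule has $\Pr(\mathcal A_R)=1$ and*
$$
\mathbb E\overline{\mathcal G}\ge c\left[R\sigma\sqrt{\frac{\Lambda\Delta}{KT}}+\Big(\frac{R\zeta\,\Gamma_-\Lambda\Delta}{T}\Big)^{2/3}\right].
$$

*(b) Suppose in addition that $P$ is transitive and $\beta\ge0$. For all sufficiently large $T$, the original algorithm with any $K$ and any $0<\eta\le1/(LR^2)$ has $\Pr(\mathcal A_R)=1$ and*
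$$
\mathbb E\mathcal G\ge cR\zeta\sqrt{t_{\rm rel}\Lambda\Delta/T}.
$$

*(c) Suppose $\sigma^2+\zeta^2\le L\Delta$ and $\varepsilon$ is sufficiently small. The instance has $\|A^{(0)}\|=\|B^{(0)}\|=1$, all iterates of stable schedules have norm at most $\Delta/\varepsilon$, and $\mathbb E\overline{\mathcal G}\le\varepsilon^2$ requires*
$$
T\ge c\left(\frac{L\Delta^5\sigma^2}{K\varepsilon^8}+\frac{\Gamma_-\zeta L\Delta^4}{\varepsilon^6}\right).
$$

Parts (a) and (c) match the two leading terms of (6) and (7), up to the ratio $\Gamma/\Gamma_-$. Part (b) shows that a sharper analysis of the original algorithm could not give the new rate. These lower bounds concern the stated averages, not arbitrary output rules, and their instances start from $B^{(0)}\ne0$. The proof is in Appendix B.

**Assumption 1 (Smoothness).** Every $\nabla f_v$ is $L$-Lipschitz.

**Assumption 2 (Finite gap).** $f(W(X^{(0)}))-\inf_Wf(W)\le\Delta$, where $0<\Delta<\infty$.

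**Assumption 3 (Noise and heterogeneity).** For all $v$ and $W$, the stochastic gradient $\nabla F_v(W;\xi)$ has mean $\nabla f_v(W)$, and
$$
\mathbb E\|\nabla F_v(W;\xi)-\nabla f_v(W)\|^2\le\sigma^2,\qquad \|\nabla f_v(W)-\nabla f(W)\|\le\zeta.
$$

Assumption 1 is the smoothness condition of [1], and Assumption 2 is implicit in its telescoping step. The bounds in Assumption 3 are the variance and bias parts of its bounded-variance condition.

## VI. Ring and Complete Graphs

The experiments of [1] use the ring and the complete graph. Table I lists the heterogeneity term for the lazy simple random walk on these graphs, with $L,R,\Delta,\zeta$ fixed. On the ring, $\tau$, $H$ and $t_{\rm rel}$ are of order $N^2$. On the complete graph, $\tau=O(1)$ and $H=O(N)$.

**Table I. Order of the heterogeneity term for large $T$**

| Result | Ring | Complete graph |
|---|---|---|
| Bound stated in [1], omitting logarithms | $N^2/\sqrt T$ | $1/\sqrt T$ |
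| Original algorithm, Theorems 1 and 2(b) | $N/\sqrt T$ | $1/\sqrt T$ |
| Corrected algorithm, Theorem 1 | $N^{4/3}/T^{2/3}$ | $(N\log N)^{1/3}/T^{2/3}$ |
| Lower bound, Theorem 2(a) | $N^{4/3}/T^{2/3}$ | $N^{1/3}/T^{2/3}$ |

The correction improves the order of the bound once $T$ exceeds $\Gamma^4/\tau^3$. On the ring this is of order $N^2$, the time the token needs to cross the network. The parameters $\Gamma$ and $\Gamma_-$ also agree up to logarithms on regular expanders, hypercubes and the two-dimensional torus. We have not run experiments, and the constants in (3) are not tuned for practice.

## VII. Conclusion

A bounded, locally computed stepsize correction removes the graph from the leading term of the RW-LoRA rate and reduces the heterogeneity term from $T^{-1/2}$ to $T^{-2/3}$. The analysis also gives polynomial guarantees without bounded gradients or bounded factors. The exponents are optimal among stable schedules for the stepsize-weighted criterion. The optimal graph parameter for such schedules remains open in general. On the three-dimensional torus, for example, our bounds place it between $N^{2/3}$ and $\widetilde O(N^{5/6})$.

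## Appendix A. Proof of Theorem 1

We first bound the imbalance of the weighted walk. We then decompose the displacement over one epoch, and finally sum over epochs. Write $\pi(g)=\sum_v\pi_vg(v)$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

### A. Useful lemmas

Let $k_v(u)=\mathbb E_uT_v$. A first-step decomposition and the mean return time $1/\pi_v$ give
$$
(k_v-Pk_v)(u)=1-\mathbf 1\{u=v\}/\pi_v. \tag{8}
$$
The first two lemmas use standard martingale constructions; see [20] for the Poisson-equation method.

**Lemma 1.** *Let $g$ be vector-valued with $\|g(v)\|\le1$ for all $v$. From any initial node,*
$$
\Big\|\sum_{t<n}\big(g(v_t)-\pi(g)\big)\Big\|_{L^2}\le\sqrt{18\tau n}.
$$

*Proof.* For $n\le\tau$, the sum has norm at most $2n\le2\sqrt{\tau n}$. For $n>\tau$, define
$$
p(u)=\sum_v\pi_v(\mathbb E_\pi T_v-k_v(u))g(v).
$$
Then $\|p(u)\|\le\tau$, and $p-Pp=g-\pi(g)$ by (8). The sum equals $p(v_0)-p(v_n)+M_n$, where $M_n=\sum_{t<n}(p(v_{t+1})-Pp(v_t))$ is a martingale. Pointwise,
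$$
\|p\|^2-\|Pp\|^2=\langle p-Pp,p+Pp\rangle\le4\tau.
$$
Therefore
$$
\mathbb E\|M_n\|^2=\sum_{t<n}\mathbb E\big[\|p(v_{t+1})\|^2-\|Pp(v_t)\|^2\big]\le\tau^2+4\tau n .
$$
The $L^2$ norm of the sum is at most $(2+\sqrt5)\sqrt{\tau n}\le\sqrt{18\tau n}$. ∎

**Lemma 2.** *Fix $v$ and let $Y=b-\pi_v^{-1}\sum_{t<b}\mathbf 1\{v_t=v\}$. From any initial node and for $|\theta|\le1/(2H)$,*
$$
\mathbb Ee^{\theta Y}\le2e^{2\theta^2Hb}.
$$

*Proof.* Let $\psi=1+\theta k_v$. Then $\psi\ge1/2$, $\psi(v)=1$, and $\max\psi\le2\min\psi$. By (8) and $\ln x\ge1-1/x$,
$$
\ln\frac{\psi(u)}{P\psi(u)}\ge\frac{\theta(1-\mathbf 1\{u=v\}/\pi_v)}{\psi(u)}
\ge\theta\Big(1-\frac{\mathbf 1\{u=v\}}{\pi_v}\Big)-2\theta^2H .
$$
For $u\ne v$, the last step uses $\theta/\psi=\theta-\theta^2k_v/\psi$. The product $\prod_{t<b}\psi(v_{t+1})/P\psi(v_t)$ has expectation one, and it is at least $\frac12e^{\theta Y-2\theta^2Hb}$. ∎

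The next lemma is the main step. It shows that the correction stops the growth in Lemma 1 after one block.

**Lemma 3.** *Suppose $\pi(g)=0$ and $\|g(v)\|\le1$ for all $v$. Start an epoch at any node, and let $w_t$ be the multiplier used at its hop $t$. For every $n\le m$,*
$$
\Big\|\sum_{t<n}w_tg(v_t)\Big\|_{L^2}\le15\sqrt{\tau\min\{n,b\}}.
$$

*Proof.* All multipliers in the first block equal one. Lemma 1 therefore covers $n\le b$, including the case $b=\infty$. Assume $n>b$.

Define the deficit of node $v$ at the start of block $j$, and its overflow, by
$$
e_j(v)=jb-\frac1{\pi_v}\sum_{t<jb}w_t\mathbf 1\{v_t=v\},\qquad
o_j=e_j-\operatorname{clip}_{[-b/2,\,b/2]}(e_j).
$$
The multiplier of $v$ in block $j$ is $a_j(v)=1+(e_j(v)-o_j(v))/b$. It is determined before the block begins. Let $Y_j(v)$ be the variable of Lemma 2 for block $j$. Since $e_j+b=o_j+ba_j$,
$$
e_{j+1}=o_j+a_jY_j,\qquad 
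|o_{j+1}|\le\Big(|o_j|+\tfrac32\big(|Y_j|-b/3\big)\Big)_+ . \tag{9}
$$

*The overflow is small.* The inequality in (9) is a queueing recursion, which we treat by exponential moments as in [21]. Fix $v$. Lemma 2 with $\theta=\pm1/(12H)$ gives, conditionally on the past,
$$
\mathbb E\exp\Big(\frac{|Y_j(v)|-b/3}{12H}\Big)\le4e^{-b/(72H)}\le\frac{\tau}{2H}.
$$
Hence $Z_j=\exp(|o_j(v)|/(18H))$ satisfies $Z_0=1$ and $\mathbb EZ_{j+1}\le1+\frac{\tau}{2H}\mathbb EZ_j$. As $\tau\le H$, induction yields $\mathbb EZ_j\le1+\tau/H$. Using $e^x-1\ge x^2/2$ for $x\ge0$, we obtain
$$
\mathbb E\,o_j(v)^2\le648\tau H\le5\tau b .
$$
By Minkowski's inequality, $\|\pi(o_jg)\|_{L^2}\le\sqrt{5\tau b}$.

*Apart from the overflow, only two blocks contribute.* Define
$$
Q_{j,k}=\sum_{jb\le t<jb+k}\big(a_j(v_t)g(v_t)-\pi(a_jg)\big),\qquad k\le b.
$$
Condition on the walk up to the start of block $j$ and apply Lemma 1 to $a_jg$. This gives $\|Q_{j,k}\|_{L^2}\le\frac32\sqrt{18\tau b}$.

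Write $n=jb+k$ with $j\ge1$ and $0\le k<b$. Because $\pi(g)=0$, the first $j$ blocks contribute $-\pi(e_jg)$ to the sum, and $\pi(a_jg)=\pi((e_j-o_j)g)/b$. Moreover, (9) gives $\pi(e_jg)=\pi(o_{j-1}g)-Q_{j-1,b}$. Consequently,
$$
\sum_{t<n}w_tg(v_t)=Q_{j,k}+\Big(1-\frac kb\Big)\big(Q_{j-1,b}-\pi(o_{j-1}g)\big)-\frac kb\,\pi(o_jg).
$$
Its $L^2$ norm is at most $(3\sqrt{18}+\sqrt5)\sqrt{\tau b}\le15\sqrt{\tau b}$. ∎

For the analysis, we modify the objective outside the ball of radius $R$. Let $\Pi(X)=\varphi(\|X\|)X$, where $\varphi(s)=1$ for $s\le R$ and $\varphi(s)=2R/s-R^2/s^2$ for $s>R$. Set $\Psi_v=\Phi_v\circ\Pi$ and $\Psi=\Phi\circ\Pi$. The stochastic gradient of $\Psi_v$ is the gradient of $F_v(W(\Pi(X));\xi)$.

**Lemma 4.** *Each $\Psi_v$ is globally $\Lambda$-smooth, with*
$$
\|\nabla\Psi_v\|\le\Lambda R/10,\qquad \|\nabla\Psi_v-\nabla\Psi\|\le2R\zeta .
$$
*Its stochastic gradient is unbiased and has variance at most $4R^2\sigma^2$.*

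*Proof.* The map $\Pi$ is continuously differentiable and $\|\Pi(X)\|\le2R$. For $s=\|X\|>R$,
$$
D\Pi=\varphi I+(\varphi'/s)\,X\otimes X.
$$
Its eigenvalues are $\varphi(s)$ and $R^2/s^2$, so its operator norm is at most one. Its derivative has norm at most $3|\varphi'|+s|\varphi''|\le10R/s^2$. Thus $D\Pi$ is $(10/R)$-Lipschitz.

Assumptions 1 and 2 imply $\|\nabla f(W(X^{(0)}))\|\le\sqrt{2L\Delta}$. Since $\|BA\|\le\|X\|^2/2$, on the ball of radius $2R$ we have
$$
\|\nabla f_v(W(X))\|\le G_0:=\zeta+\sqrt{2L\Delta}+\tfrac52LR^2 .
$$
The map $W(\cdot)$ is $2R$-Lipschitz on that ball. By (1) and the linearity of $J_X$ in $X$, the gradient $\nabla\Phi_v$ is bounded there by $2RG_0$ and is $(4LR^2+G_0)$-Lipschitz.

The chain rule now shows that $\nabla\Psi_v$ has Lipschitz constant at most $4LR^2+21G_0\le\Lambda$ and norm at most $2RG_0\le\Lambda R/10$. The remaining claims follow from (1) and Assumption 3. ∎

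Run Algorithm 1 on the functions $\Psi_v$ with the same walk and samples. This run agrees with the actual run up to and including the first iterate outside the ball of radius $R$. The event $\mathcal A_R$ is therefore the same for both, and on it $\nabla\Psi(x_i)=\nabla\Phi(x_i)$. We analyze the modified run below.

### B. Decomposition over one epoch

Condition on the history at the start of an epoch, and relabel its iterates as $x_0,\dots,x_{mK}$. Let $g=\nabla\Psi(x_0)$ and $S_i=\sum_{k<i}h_k$. Let $\omega_k$ be the gradient noise at step $k$. Then $x_i-x_0=-S_ig-d_i$, where
$$
d_i=\sum_{k<i}h_k\big(\nabla\Psi_{u_k}(x_0)-g\big)+\sum_{k<i}h_k\omega_k
+\sum_{k<i}h_k\big(\nabla\Psi_{u_k}(x_k)-\nabla\Psi_{u_k}(x_0)\big).
$$
Put $\ell=\max_i\|x_i-x_0\|_{L^2}$, which is finite by Lemma 4. We bound the three sums in $L^2$.

- The first is a convex combination of its values at two consecutive hop boundaries. Lemmas 3 and 4 bound it by $30\gamma R\zeta\sqrt{\tau\min\{m,b\}}$.
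- The second is a martingale given the walk, and $h_k\le\frac32\eta$. It is bounded by $3\gamma R\sigma\sqrt{m/K}$.
- The third is bounded by $\frac32\gamma m\Lambda\ell\le\frac3{64}\ell$.

Define
$$
\nu=\frac{30R\zeta\sqrt{\tau\min\{m,b\}}}{m}+\frac{3R\sigma}{\sqrt{mK}} .
$$
Since $S_i\le\frac32\gamma m$, we have $\ell\le\gamma m(\frac32\|g\|+\nu)+\frac3{64}\ell$. It follows that
$$
\ell\le2\gamma m(\|g\|+\nu),\qquad 
\|d_i\|_{L^2}\le\gamma m\big(\tfrac3{32}\|g\|+\tfrac{35}{32}\nu\big). \tag{10}
$$
Smoothness and $S_{mK}\ge\gamma m/2$ give
$$
\begin{aligned}
\mathbb E\Psi(x_{mK})-\Psi(x_0)
&\le-\tfrac12\gamma m\|g\|^2+\|g\|\,\|d_{mK}\|_{L^2}+\tfrac12\Lambda\ell^2\\
&\le-\tfrac14\gamma m\|g\|^2+10\gamma m\nu^2 .
\end{aligned} \tag{11}
$$
Here we used $\frac12\Lambda\ell^2\le\frac18\gamma m(\|g\|^2+\nu^2)$ and $\frac{35}{32}\nu\|g\|\le\frac1{32}\|g\|^2+9.6\nu^2$. Also, every iterate of the epoch satisfies
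$$
\mathbb E\|\nabla\Psi(x_i)\|^2\le(\|g\|+\Lambda\ell)^2\le3\|g\|^2+\nu^2. \tag{12}
$$

### C. Telescoping

Let $g_j=\nabla\Psi(X^{(jm)})$. Since $\Psi\ge\inf f$, summing (11) over any number $n$ of epochs gives
$$
\sum_{j<n}\mathbb E\|g_j\|^2\le\frac{4\Delta}{\gamma m}+40n\nu^2. \tag{13}
$$
Moreover, $m\ge1/(64\gamma\Lambda)$ implies $\nu^2\le C\mathcal U$.

*Proof of (4).* Take $n=\lceil T/m\rceil$, continuing the run to the end of the last epoch if necessary. Each epoch contains at most $\min\{m,T\}$ of the first $T$ hops, and $n\min\{m,T\}\le2T$. By (12) and (13), the average of $\mathbb E\|\nabla\Psi\|^2$ over hops is at most
$$
\frac{12\Delta}{\gamma T}+241\nu^2\le C\mathcal U.
$$
The same bound holds for the uniform average over the starting points, or the endpoints, of the $KT$ local steps. Because $h_i\in[\eta/2,3\eta/2]$, stepsize weighting costs at most a factor of three. This proves (4).

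*Proof of (5).* Let $Z$ be the sum of $\|X^{((j+1)m)}-X^{(jm)}\|$ over the $\lfloor T/m\rfloor$ complete epochs. Cauchy–Schwarz, (10) and (13) give $\mathbb EZ^2\le C(\gamma T)^2\mathcal U$.

Let $M=\max_{i\le KT}\|\sum_{k<i}h_k\omega_k\|$, with steps numbered over the whole run. Doob's inequality gives
$$
\mathbb EM^2\le36\gamma^2TR^2\sigma^2/K\le36(\gamma T/\Lambda)\,\mathcal U.
$$
Within one epoch, the mean gradients move the iterate by at most $\frac32\gamma m\Lambda R/10\le R/4$. Every local iterate therefore satisfies
$$
\|x_i\|\le R/2+Z+R/4+2M.
$$
On $\mathcal A_R^c$ we have $Z+2M>R/4$. Markov's inequality for $(Z+2M)^2$ proves (5).

*Proof of (6).* With division by zero read as infinity, choose
$$
\gamma=\min\left\{\frac1{32\Lambda},\ \sqrt{\frac{K\Delta}{\Lambda R^2\sigma^2T}},\
\max\left\{\sqrt{\frac{\Delta}{\Lambda\tau R^2\zeta^2T}},\ \Big(\frac{\Delta}{\Lambda^2\Gamma^2R^2\zeta^2T}\Big)^{1/3}\right\}\right\}.
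$$
For the original algorithm, omit the cube-root entry. Each term of $\mathcal U$ is then at most $\Delta/(\gamma T)$. Substitution gives (6). ∎

*Proof of Corollary 1.* Take $R=2\|X^{(0)}\|+C_1\Delta/(\varepsilon\sqrt\delta)$ and
$$
\gamma=\frac1\Lambda\min\Big\{\frac1{32},\ \frac{K\varepsilon^2}{R^2\sigma^2},\ \frac{\varepsilon}{R\zeta\Gamma}\Big\},\qquad
T=\Big\lceil\frac{\Delta}{\gamma\varepsilon^2}\Big\rceil .
$$
For the original algorithm, replace the last entry of the minimum by $\varepsilon^2/(\tau R^2\zeta^2)$. In both cases $\mathcal U\le3\varepsilon^2$.

For small $\varepsilon$ we have $\varepsilon^2\le\Lambda\Delta$, and hence $\gamma T+1/\Lambda\le3\Delta/\varepsilon^2$. By (5), $\Pr(\mathcal A_R^c)\le\delta$ when the absolute constant $C_1$ is large. Finally, $\Lambda=O_\delta(L\Delta^2/\varepsilon^2)$ gives (7). Rescaling $\varepsilon$ absorbs the constant in (4). ∎

## Appendix B. Proof of Theorem 2

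We construct LoRA instances on which (2) is exactly a linear recursion. Quadratic recursions are a standard source of lower bounds for SGD; see [18]. We then use the geometry of the walk to bound every schedule at once.

### A. The instance

Let $g_v$ be vectors with $\|g_v\|\le1$ and $\sum_v\pi_vg_v=0$, to be chosen below. Fix $\rho>0$ with $\sigma,\zeta\le4L\rho^2$. For a small absolute constant $c_0$, set
$$
\lambda=c_0L\rho^2,\qquad z=c_0\zeta\rho/8,\qquad s=c_0\sigma\rho/8.
$$
Then $z/\lambda$ and $s/\lambda$ are at most $\rho/2$. Let $y=(y^{1},y^{2},y^{3})\in\mathbb R^d$, where superscripts label blocks and $y^1,y^3$ are scalars. For a uniform random sign $\xi$, define
$$
\phi_v(y;\xi)=\lambda\|y\|^2+2z\langle g_v,y^2\rangle+2s\xi y^3 .
$$

For $W\in\mathbb R^{(d+1)\times(d+1)}$, indexed from zero, put $q=W_{00}$ and $p_j=(W_{0j}+W_{j0})/2$ for $1\le j\le d$. Fix a smooth function $\chi$ with compact support in $(0,\infty)\times\mathbb R$ that equals one on $[1/16,16]\times[0,16]$. Define
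$$
\mathcal Y(W)=\chi(q/\rho^2,\|p\|^2/\rho^4)\,p/\sqrt q,\qquad F_v(W;\xi)=\phi_v(\mathcal Y(W);\xi),
$$
with $\mathcal Y=0$ for $q\le0$. Take $W_0=0$.

By scaling, $\|\mathcal Y\|\le C\rho$, and its first two derivatives have operator norms at most $C/\rho$ and $C/\rho^3$. These constants do not depend on $d$. The smoothness, heterogeneity and noise levels are therefore at most $Cc_0L$, $Cc_0\zeta$ and $Cc_0\sigma$. Assumptions 1 and 3 hold for small $c_0$. Also $f=\lambda\|\mathcal Y\|^2\ge0$.

Let $A^\top=B=u=(u_0,y)$, with $\rho/4<u_0<4\rho$ and $\|y\|<\rho$. In this region $\mathcal Y(uu^\top)=y$. Since $F_v$ is invariant under transposition, $G=\nabla F_v(uu^\top;\xi)$ is symmetric. Both factor gradients thus equal $Gu=\frac12\nabla_uF_v(uu^\top;\xi)$, up to transposition. Hence (2) preserves $A^\top=B$, leaves $u_0$ unchanged, and at node $v$ gives
$$
y_{i+1}=(1-\lambda h_i)y_i-h_i(0,zg_{v},s\xi_i),\qquad \|\nabla\Phi(x_i)\|^2=2\lambda^2\|y_i\|^2. \tag{14}
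$$
When $u_0\ge\rho/2$, stability implies $\lambda h_i\le2c_0\le1/2$. The recursion then preserves the bounds $\|y^2\|\le z/\lambda$ and $|y^3|\le s/\lambda$, and it does not increase $|y^1|$.

### B. Useful lemmas

Call an interval of hops a *$\kappa$-segment* if some unit vector $e$ satisfies $\langle e,g_{v_t}\rangle\ge\kappa$ throughout it.

**Lemma 5.** *One can choose $(g_v)$ and $\kappa>0$ so that, with probability at least $1/2$, the first $T$ hops split into at most $n_0=C(1+\kappa T/\Gamma_-)$ $\kappa$-segments.*

*Proof.* To obtain $\sqrt N$, let $g_v$ be the $v$-th standard basis vector of $\mathbb R^N$ minus $N^{-1}\mathbf 1$. Any $k=\lfloor N/2\rfloor$ consecutive hops stay in some set $U$ of $k$ nodes. The vector $e=\mathbf 1_U/\sqrt k$ gives margin $(1-k/N)/\sqrt k\ge\kappa:=1/\sqrt{2N}$. There are at most $1+3T/N$ such intervals.

To obtain $t_{\rm rel}$ for transitive $P$, take an orthonormal basis of the $\beta$-eigenspace and let $g_v$ list its values at $v$. By transitivity these vectors have equal norms, which we rescale to one. Then
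$$
\mathbb E[g_{v_{t+1}}\mid v_t]=\beta g_{v_t}. \tag{15}
$$
At the start of a segment, set $e$ equal to the current vector $g_{v_t}$. Start a new segment as soon as $\langle e,g_{v_t}\rangle<\kappa:=1/2$.

Let $e_t$ be the direction in use at hop $t$, and let $n$ be the number of segments. In $\sum_{t<T-1}\langle e_t,g_{v_t}-g_{v_{t+1}}\rangle$, each completed segment contributes at least $1/2$, and the last contributes at least zero. By (15), the sum has expectation at most $T/t_{\rm rel}$. Thus $\mathbb En\le1+2T/t_{\rm rel}$, and Markov's inequality applies.

Use the construction corresponding to $\Gamma_-$. ∎

**Lemma 6.** *Condition on the schedule and on a walk with at most $n_0$ $\kappa$-segments. Consider consecutive steps obeying the recursion in (14), with total stepsize $S\ge1/\lambda$. Whatever their initial point,*
$$
\frac{\lambda^2}{S}\sum_ih_i\,\mathbb E\big(\|y_i\|^2+\|y_{i+1}\|^2\big)\ge c\,\mathcal R(S),
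$$
*where*
$$
\mathcal R(S)=\frac{\lambda s^2S}{KT}+\kappa^2z^2\min\Big\{1,\frac{\lambda S}{n_0}\Big\}^2 .
$$

*Proof. The noise block.* Put $V_i=\mathbb E|y_i^3|^2$. Then $V_{i+1}\ge V_i-2\lambda h_iV_i+s^2h_i^2$. For every step $k$ in the range,
$$
s^2\sum_{i\le k}h_i^2\le V_{k+1}+2\lambda\sum_ih_iV_i .
$$
The steps $k$ with $\sum_{i\le k}h_i\ge S/2$ carry total stepsize at least $S/2$. For each of them, Cauchy–Schwarz bounds the left side below by $s^2S^2/(4KT)$. Averaging over these steps with weights $h_k$ gives
$$
\frac{s^2S^2}{4KT}\le\Big(\frac2S+2\lambda\Big)\sum_ih_i(V_i+V_{i+1}).
$$
Since $1/S\le\lambda$, this yields the first term.

*The heterogeneity block.* Consider the steps lying in one segment, with direction $e$ and total stepsize $\ell>0$. Assign an interval of length $h_i$ to step $i$. Let $U$ be the piecewise linear interpolation of $\langle e,y_i^2\rangle$ on $[0,\ell]$, and let $\bar U$ be its piecewise constant interpolation by left endpoints. By (14), $\kappa z\le-U'-\lambda\bar U$ almost everywhere. Both $\int U^2$ and $\int\bar U^2$ are at most
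$$
Q=\sum_{i\text{ in the segment}}h_i\big(\|y_i^2\|^2+\|y_{i+1}^2\|^2\big).
$$
Multiply the differential inequality by $x(\ell-x)$ and integrate by parts. Cauchy–Schwarz gives $\kappa z\ell^3/6\le\ell^{3/2}(1+\lambda\ell)\sqrt Q$, that is,
$$
\lambda^2Q\ge\frac{\kappa^2z^2}{36}\,\ell\,\Big(\frac{\lambda\ell}{1+\lambda\ell}\Big)^2 .
$$
Segments with $\ell\ge S/(2n_0)$ carry total stepsize at least $S/2$. Summing over them yields the second term. ∎

### C. Bounded factors

Take $\rho=R/2$. Start from $u_0=\rho$, $y^2=0$, $y^3=0$ and $\lambda|y^1|^2=c_0\Delta/64$. Assumption 2 holds, and $\Delta\le LR^4$ gives $|y^1|\le\rho/2$. All three blocks keep norm at most $\rho/2$. Thus (14) always applies and $\|x_i\|\le R$. Note also that $60LR^2\le\Lambda\le180LR^2$.

*Part (a).* Let $S=\sum_ih_i$. From $|y_i^1|^2-|y_{i+1}^1|^2\le2\lambda h_i|y_i^1|^2$ we obtain
$$
\lambda^2\sum_ih_i|y_i^1|^2\ge c\Delta(1-e^{-2\lambda S}).
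$$
If $\lambda S<1$, this gives $\overline{\mathcal G}\ge c\lambda\Delta$. Otherwise, on the event of Lemma 5, Lemma 6 bounds the conditional expectation of $\overline{\mathcal G}$ below by $c(\Delta/S+\mathcal R(S))$. By the arithmetic–geometric mean inequality, this is at least
$$
c\left[s\sqrt{\frac{\lambda\Delta}{KT}}+\min\Big\{\kappa^2z^2,\Big(\frac{\kappa z\lambda\Delta}{n_0}\Big)^{2/3}\Big\}\right].
$$
For large $T$ we have $n_0\le C\kappa T/\Gamma_-$, and the fixed numbers $\lambda\Delta$ and $\kappa^2z^2$ exceed the claimed bound. The event has probability at least $1/2$, so (a) follows.

*Part (b).* Use the unit vectors from (15). Put $\mu=1-(1-\eta\lambda)^K$ and $k=\lceil1/(2\mu)\rceil$. For $t<k$ we have $(1-\mu)^t\ge1/2$. The first block therefore contributes at least $c\lambda\Delta\min\{1,k/T\}$ to $\mathcal G$. This suffices for large $T$ if $k>T/2$.

Otherwise, (15) gives $\mathbb E\langle g_{v_i},g_{v_j}\rangle=\beta^{|i-j|}\ge0$, which is at least $1/2$ when $|i-j|\le t_{\rm rel}/2$. For every hop $t\ge k$,
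$$
\lambda^2\,\mathbb E\|y^2_{tK}\|^2=z^2\mu^2\sum_{0\le i,j<t}(1-\mu)^{i+j}\beta^{|i-j|}
\ge\frac{z^2\mu^2}{8}\,k\min\{k,t_{\rm rel}/2\}.
$$
Hence
$$
\mathbb E\mathcal G\ge c\Big[\frac{\lambda\Delta}{\mu T}+z^2\min\{1,\mu t_{\rm rel}\}\Big]
\ge c\min\Big\{z^2,\ z\sqrt{\lambda\Delta t_{\rm rel}/T}\Big\}.
$$
This proves (b).

### D. Growing factors

For part (c), we add a shallow ramp that forces the factors to grow. Let $\rho=c_1\Delta/\varepsilon$ and $\alpha=\Delta/(4\rho)=\varepsilon/(4c_1)$. The absolute constant $c_1\le1/5$ is fixed below.

Choose a smooth function $\psi$ with $\psi(x)=x$ on $[0,1]$, with $0\le\psi'\le1$, and with $\psi'=0$ on $[2,\infty)$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1,\infty)$. Define $\Omega(q)=-2\alpha\rho\,\psi(\sqrt q/\rho)$ for $q\ge1$, and extend it to $q<1$ by its tangent line. The new instance is
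$$
F_v(W;\xi)=\Omega(q)+\vartheta(q/\rho^2)\,\phi_v(\mathcal Y(W);\xi),
$$
started from $u=(1,0)$. The scaling estimates of Appendix B-A are unchanged, and $\Omega'$ is $C\alpha$-Lipschitz. Assumptions 1 and 3 therefore hold for small $c_0$ and $\varepsilon$. The initial gap is at most $4\alpha\rho=\Delta$.

The iteration still preserves $A^\top=B$. Its $y$-component follows the recursion in (14) with $h_i$ multiplied by $\vartheta(u_0^2/\rho^2)$. Thus $y^1=0$, $\|y^2\|\le z/\lambda$ and $|y^3|\le s/\lambda$. Since $\sigma^2+\zeta^2\le L\Delta$,
$$
|\phi_v(y;\xi)|\le3(z^2+s^2)/\lambda\le c_0\Delta .
$$
The derivative of $\vartheta$ therefore changes the velocity of $u_0$ by at most $Cc_0\Delta/\rho$, which is at most $\alpha/2$ for small $c_0$.

It follows that, while $u_0\le\rho$, step $i$ increases $u_0$ by between $\alpha h_i/2$ and $3\alpha h_i/2$, and $\|\nabla\Phi(x_i)\|^2\ge\alpha^2/2$. Beyond $\rho$ the velocity lies in $[0,\alpha]$, and beyond $2\rho$ it is zero. Stability gives $h_i\le1/(2L)$, so $u_0\le3\rho$ for small $\varepsilon$. By induction, these descriptions hold throughout the run, and $\|x_i\|\le\sqrt{20}\,\rho\le\Delta/\varepsilon$.

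Put $S=\sum_ih_i$ and $S_1=\rho/\alpha=4\rho^2/\Delta$. There are two cases.

- Suppose $S\le6S_1$. Every step starting before cumulative stepsize $S_1/2$ has $u_0\le\rho$. These steps carry total stepsize at least $S/12$, so $\overline{\mathcal G}\ge c\alpha^2$.
- Suppose $S>6S_1$. Every step starting after cumulative stepsize $2S_1$ has $u_0\ge\rho$. These steps obey the recursion in (14), satisfy $\|\nabla\Phi\|^2\ge2\lambda^2\|y\|^2$, and carry total stepsize at least $S/2\ge S_1\ge1/\lambda$. Lemma 6 applies to them.

Since $\mathcal R$ is nondecreasing, Lemma 5 gives
$$
\mathbb E\overline{\mathcal G}\ge c\min\{\alpha^2,\mathcal R(S_1)\},
$$
where $c$ does not depend on $c_1$. Fix $c_1$ so small that $c\alpha^2>\varepsilon^2$. For small $\varepsilon$ we also have $c\kappa^2z^2>\varepsilon^2$. Thus $\mathbb E\overline{\mathcal G}\le\varepsilon^2$ forces
$$
KT\ge\frac{c\lambda s^2S_1}{\varepsilon^2}\ge\frac{cL\sigma^2\Delta^5}{\varepsilon^8},\qquad
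n_0\ge\frac{c\kappa z\lambda S_1}{\varepsilon}\ge\frac{c\kappa\zeta L\Delta^4}{\varepsilon^6}.
$$
Substituting $n_0=C(1+\kappa T/\Gamma_-)$ proves (c) for sufficiently small $\varepsilon$. ∎
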